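\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}

\title{A Generic Finite Population Converges to Nash Equilibrium in Almost Every Zero-Sum Spatial Replicator Dynamic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the finite population spatial replicator on $\R^d$ for symmetric zero-sum games. For almost every such game, a Baire generic integrable population converges to the Nash equilibrium. For zero-sum rock-paper-scissors with log-concave total density and proportions bounded away from zero, we prove a Harnack inequality which shows that cycles of small amplitude invade cycles of large amplitude at linear speed. As a consequence, arbitrarily weak independent noise with connected support in the initial proportions destroys any cycle and drives the population to equilibrium almost surely. This holds for the infinite population and for the densities $e^{-|x|^q}$ with $1\le q<2$.
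\end{abstract}

\section{Introduction}
The replicator dynamic of a zero-sum game is the standard example of an evolutionary process that fails to find its equilibrium \cite{AL84,HS98,MPP18}. When the game has an interior Nash equilibrium, the relative entropy to that equilibrium is conserved. In rock-paper-scissors (RPS) every other interior orbit is a cycle. Adding diffusion does not seem to change this. For the related Lotka--Volterra equations on a bounded habitat, it is classical that diffusion removes spatial variation and leaves a spatially constant oscillation \cite{Mu75,WC78}. Those results do not determine which oscillation is left.

Vickers \cite{V89} introduced the replicator equation with diffusion. Extending a model of Durrett and Levin \cite{DL94}, Griffin, Mummah and deForest \cite{GMF} derived the \emph{finite population spatial replicator}:
\begin{equation}\label{eq:intro}
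\begin{aligned}
\partial_t u_i&=u_i\left((\A\bu)_i-\bu^T\A\bu\right)+D\left(\Delta u_i+\frac{2}{M}\nabla M\cdot\nabla u_i\right),\\
\partial_t M&=M\,\bu^T\A\bu+D\Delta M .
\end{aligned}
\end{equation}
Here $\A$ is the payoff matrix, $\bu$ is the vector of strategy proportions and $M$ is the total density. In their simulation of unbiased RPS, a spreading Gaussian population settles on a cycle, while the infinite population goes to equilibrium. They close by asking what can be learned from the simple form that the equation for $M$ takes in this game. The subsequent papers \cite{GFW,VG26} concentrate on traveling waves in biased games.

In this paper we study the long time behavior of \eqref{eq:intro} on $\R^d$ for zero-sum games. We call the relative entropy $V$ to the equilibrium the \emph{amplitude}, and we show the following.
\begin{enumerate}
\item[(i)] Consider zero-sum RPS with proportions bounded away from zero. A finite population with log-concave density concentrates on a single orbit $\{V=v_\infty\}$. The amplitude $v_\infty$ is, up to an explicit error, no larger than the amplitude of any one large patch, and low amplitude spreads at linear speed (Theorem~\ref{thm:limit}).
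\item[(ii)] In the same setting, a bounded and arbitrarily weak pattern, placed where $\log M$ is nearly affine, makes $v_\infty$ arbitrarily small (Theorem~\ref{thm:seed}). Hence arbitrarily weak independent initial noise with connected support gives almost sure convergence to equilibrium when the initial density is $1$ or $e^{-|x|^q}$, $1\le q<2$ (Corollary~\ref{cor:random}). This happens although every cycle is orbitally stable on every circle.
\item[(iii)] For any number of strategies and almost every skew-symmetric $\A$, the finite populations that converge to Nash equilibrium form a dense $G_\delta$ subset of the nonnegative cone of $L^1$ (Theorem~\ref{thm:generic}). No log-concavity or positivity is assumed here.
\end{enumerate}

The mechanism is that cycles of different amplitude have different periods. A gradient of amplitude therefore creates a growing gradient of phase, and diffusion turns phase gradients into a loss of amplitude. Abta, Schiffer and Shnerb \cite{ASS07} proposed this as a stabilizing mechanism for noisy Lotka--Volterra patches, and it is related to amplitude death in coupled oscillators \cite{AEK90}. We know of no earlier proof that it produces convergence in a conservative reaction-diffusion system. Our main estimate uses a corrector in the spirit of hypocoercivity \cite{Vi09} and a gradient bound of Bakry--\'Emery type \cite{BGL}.

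\section{Model}\label{sec:model}
Let $\A=-\A^T\in\R^{n\times n}$, let $\Sigma$ be the unit simplex, and rescale space so that $D=1$. In terms of the densities $\bU=M\bu$, system \eqref{eq:intro} is:
\begin{equation}\label{eq:U}
\partial_tU_i=\Delta U_i+U_i(\A\bu)_i,\qquad M=\sum_iU_i,\qquad x\in\R^d .
\end{equation}
The reaction term is homogeneous of degree one and globally Lipschitz on $\R^n_+$. Thus nonnegative data $\bU_0=M_0\bu_0\not\equiv0$ in $L^1$ or $L^\infty$ give a unique global nonnegative solution, which is smooth for $t>0$. Any two solutions satisfy:
\begin{equation}\label{eq:lip}
|\bU-\tilde\bU|(\cdot,t)\le e^{Ct}e^{t\Delta}|\bU_0-\tilde\bU_0| .
\end{equation}
Since the game is zero-sum, $M=e^{t\Delta}M_0$. The case $M_0\equiv1$ is the infinite population model. The proportions solve:
\[
\cH\bu=f(\bu),\qquad f_i(\bu)=u_i(\A\bu)_i,\qquad \cH=\partial_t-\Delta-B\cdot\nabla,\qquad B=2\nabla\log M .
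\]

For a function $\phi(x,t)$ and $s\le t$, define:
\[
P_{s,t}\phi=\frac{e^{(t-s)\Delta}\left[M(\cdot,s)\phi(\cdot,s)\right]}{M(\cdot,t)} .
\]
These are Markov operators. The number $P_{s,t}\phi(x)$ is the mean of $\phi$ over the ancestors at time $s$ of the individuals at $(x,t)$. We have $(\partial_t-\Delta)(M\phi)=M\cH\phi$. Suppose $s>0$, $\cH\phi\le\psi$, the functions $\psi$ and $\phi(\cdot,s)$ are bounded, and $\phi\le Ce^{C|x|^2}$ on $[s,t]$. Then Tikhonov's maximum principle gives:
\begin{equation}\label{eq:comp}
\phi(\cdot,t)\le P_{s,t}\phi+\int_s^tP_{r,t}\psi\,dr .
\end{equation}
On compact subintervals of $t>0$, the functions $\nabla\bU$ and $\nabla M$ are bounded and $M\ge ce^{-C|x|^2}$. So the growth condition holds for $|\nabla\bu|^2$, and in the same way for the other gradients used below.

Let $\bp\in\Sigma$ be a Nash equilibrium, so $\A\bp\le0$. Let $S$ be its support and let $\kappa=\min_{i\in S}p_i$. The amplitude and its square are:
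\[
V(\bu)=\sum_{i\in S}p_i\log\frac{p_i}{u_i},\qquad G=V^2 .
\]
We write $V(x,t)$ for $V(\bu(x,t))$, and likewise for $G$. With $\bu_S=(u_i)_{i\in S}$, the chain rule gives:
\begin{equation}\label{eq:entropy}
\cH V=\bu^T\A\bp-\sum_{i\in S}p_i\frac{|\nabla u_i|^2}{u_i^2}\le\bu^T\A\bp-\kappa|\nabla\bu_S|^2 .
\end{equation}
Each $\Phi\in\{V,\,G,\,1-e^{-V}\}$ is convex in $\bu$ and nonincreasing along $f$, so $\cH\Phi\le0$. Suppose $V(\bu_0)\le\bar v$. The bound $u_i\ge e^{-Ct}P_{0,t}u_i$ keeps $V$ bounded on bounded time intervals. Therefore:
\begin{equation}\label{eq:mono}
\Phi(\cdot,t)\le P_{r,t}\Phi\le P_{s,t}\Phi\qquad(0\le s\le r\le t).
\end{equation}
In particular $V\le\bar v$ for all time.

Finally, we recall the Hamiltonian form of the aspatial dynamic \cite{AL84,HS98}. Suppose $\bp$ is interior and spans $\ker\A$. Put $z_i=\log(u_i/p_i)-\log(u_n/p_n)$, so $z_n=0$. In the coordinates $z_1,\dots,z_{n-1}$:
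\begin{equation}\label{eq:ham}
\dot z=\mathbf Q\nabla V,\qquad V=\log\sum_ip_ie^{z_i}-\sum_ip_iz_i,\qquad Q_{ij}=(\mathbf e_i-\mathbf e_n)^T\A(\mathbf e_j-\mathbf e_n).
\end{equation}
The matrix $\mathbf Q$ is skew-symmetric and invertible.

\section{Derivation of a Harnack Inequality}\label{sec:harnack}
We begin with identities valid for every zero-sum game and every density. The matrix $\nabla B$ is symmetric, and $\cH\nabla\phi=\nabla\cH\phi+(\nabla B)\nabla\phi$. Hence:
\begin{equation}\label{eq:bochner}
\cH|\nabla\bu|^2\le C|\nabla\bu|^2+2\sum_i\nabla u_i\cdot(\nabla B)\nabla u_i-2|\nabla^2\bu|^2 .
\end{equation}
For a smooth one-form $\alpha$ on $\{V\le\bar v\}$, let $J=\alpha(\nabla\bu)$ be the vector with components $\alpha(\bu)\cdot\partial_k\bu$. Let $L_f$ denote the Lie derivative along $f$. The product rule gives:
\begin{equation}\label{eq:J}
\cH J=(L_f\alpha)(\nabla\bu)+(\nabla B)J+\cR,
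\end{equation}
where:
\[
\cR_k=-\sum_j\left(D^2\alpha(\partial_j\bu,\partial_j\bu)\cdot\partial_k\bu+2(D\alpha\,\partial_j\bu)\cdot\partial_j\partial_k\bu\right),
\qquad|\cR|\le C\left(|\nabla\bu|^3+|\nabla\bu||\nabla^2\bu|\right).
\]

\medskip\noindent\textbf{Assumptions for Sections~\ref{sec:harnack}--\ref{sec:noise}.} The game is zero-sum RPS:
\[
\A=\begin{bmatrix}0&-a_3&a_2\\a_3&0&-a_1\\-a_2&a_1&0\end{bmatrix},\qquad a_i>0,\qquad p_i=\frac{a_i}{a_1+a_2+a_3}.
\]
The initial proportions satisfy $V(\bu_0)\le\bar v$. The density $M_0$ is \emph{admissible}, meaning that it is log-concave and either integrable or identically $1$. This includes Gaussians and uniform densities on convex bodies. Unless we say otherwise, constants depend only on $\A$, $d$ and $\bar v$.

\medskip
By Pr\'ekopa's theorem \cite{Pr73}, $M(\cdot,t)$ is log-concave. The function $e^{|x|^2/4t}M(x,t)$ is a Laplace transform in $x$, so it is log-convex. Therefore:
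\begin{equation}\label{eq:B}
-t^{-1}\mathbf I\le\nabla B\le0 .
\end{equation}
By \eqref{eq:entropy}, \eqref{eq:bochner} and \eqref{eq:B}, we have $\cH[(t-s)|\nabla\bu|^2+CV]\le0$ for $s\le t\le s+\frac12$ if $C$ is large. Applying \eqref{eq:comp} to this function and then to $V$, we obtain for $1\le s\le s'\le t$:
\begin{equation}\label{eq:diss}
|\nabla\bu(\cdot,t)|\le C,\qquad \kappa\int_s^{s'}P_{r,t}|\nabla\bu|^2\,dr\le P_{s,t}V-P_{s',t}V .
\end{equation}

Let $\omega(v)>0$ be the angular frequency of the aspatial cycle $\{V=v\}$. In Appendix~\ref{app:period} we show that $\omega'<0$ on $[0,\infty)$. An analytic planar Hamiltonian system has a convergent normal form at a nondegenerate center \cite{SM71}. So near $\bp$ there is a smooth chart, with polar coordinates $(\rho,\theta)$, in which $V$ is a smooth function of $\rho^2$ with positive derivative and $\dot\theta=\omega(V)$. Continuing the ray $\theta=0$ transversally across all the cycles extends $\theta$ to the open simplex minus $\bp$. Define:
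\[
\alpha=\frac{2V}{\omega'(V)}\,d\theta,\qquad\text{so that}\qquad L_f\alpha=\frac{2V}{\omega'(V)}\,d\omega(V)=dG .
\]
This form is smooth at $\bp$ because $\rho^2d\theta$ is smooth. With this choice, \eqref{eq:J} says that the amplitude gradient $\nabla G$ is a source for the phase gradient $J$.

\begin{proposition}\label{prop:W}
Let $s,T\ge1$ and $t\ge s+T$. There is a smooth function $W$ on $\R^d$ such that:
\[
P_{s+T,t}G\le W\le P_{s,t}G,\qquad|\nabla W|\le\frac CT\left(P_{s,t}V-P_{s+T,t}V\right)+\frac C{T^2}.
\]
In particular, for all $x,y\in\R^d$:
\begin{equation}\label{eq:harnack}
G(x,s+T)\le P_{s,s+T}G(y)+C\,\frac{|x-y|}{T}.
\end{equation}
\end{proposition}

\begin{proof}
Choose a smooth $\chi\ge0$ supported in $(s,s+T)$ with $\int\chi=1$, $\chi\le C/T$ and $|\chi'|\le C/T^2$. For all $t\ge s$ put:
\[
W(\cdot,t)=\int_s^t\chi(r)P_{r,t}G\,dr .
\]
Then $\cH W=\chi G$, and the bounds on $W$ follow from \eqref{eq:mono}. Let $Y=\nabla W-\chi J$. By \eqref{eq:J} the two terms $\chi\nabla G$ cancel, leaving:
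\[
\cH Y=(\nabla B)Y-\chi'J-\chi\cR .
\]
The function $(|Y|^2+\varepsilon^2)^{1/2}$ is convex in $Y$, and $\nabla B\le0$. So applying $\cH$ to it gives at most $|\chi'||J|+\chi|\cR|$. Since $\nabla\bu$ is bounded, $|\cR|\le C|\nabla\bu|^2+2|\nabla^2\bu|^2$. Adding $\chi|\nabla\bu|^2$ and using \eqref{eq:bochner} removes the second derivatives:
\begin{align*}
\cH\left[(|Y|^2+\varepsilon^2)^{1/2}+\chi|\nabla\bu|^2\right]&\le C(\chi+|\chi'|)|\nabla\bu|^2+C|\chi'||\nabla\bu|\\
&\le C\left(T^{-1}|\nabla\bu|^2+T^{-3}\right)\mathbf 1_{[s,s+T]} .
\end{align*}
We have $Y=0$ at time $s$ and $Y=\nabla W$ for $t\ge s+T$. Apply \eqref{eq:comp} and \eqref{eq:diss}, and let $\varepsilon\to0$. This proves the gradient bound. For $t=s+T$ it gives $G(x,t)\le W(x)\le W(y)+C|x-y|/T$, and \eqref{eq:harnack} follows.
\end{proof}

The heat equation compares points at distance $\sqrt T$ in time $T$. Inequality \eqref{eq:harnack} compares points at distance proportional to $T$.

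\section{The Limiting Amplitude of a Finite Population}\label{sec:limit}
A finite population flows outward, and distant parts of it separate at linear speed. We now show that they still agree on one amplitude.

\begin{theorem}\label{thm:limit}
Consider zero-sum RPS with admissible $M_0$ and $V(\bu_0)\le\bar v$. The limit
\begin{equation}\label{eq:vinf}
v_\infty=v_\infty(M_0,\bu_0)=\lim_{t\to\infty}\left(P_{t,2t}G(0)\right)^{1/2}
\end{equation}
exists. There is a constant $C_0=C_0(\A,d,\bar v)$ such that:
\begin{enumerate}
\item[(a)] $v_\infty^2\le P_{s,s+T}G(y)+C_0T^{-1/2}$ for every $y\in\R^d$ and all $s,T\ge1$.
\item[(b)] $V(x,t)^2\le v_\infty^2+C_0|x|/t+o(1)$ as $t\to\infty$, uniformly in $x$.
\item[(c)] If $M_0$ is integrable, then $\int|V(x,t)-v_\infty|\,M(x,t)\,dx\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
A \emph{streamline} is a solution of $\dot\xi=-B(\xi,t)$ on $t\ge1$. By \eqref{eq:B}, one passes through each point. The nonnegative function $\psi=|x-\xi(t)|^2+2dt$ satisfies $\cH\psi=-2(x-\xi)\cdot(B(x,t)-B(\xi,t))\ge0$. Hence $P_{s,t}\psi\le\psi(\cdot,t)$, and by Jensen's inequality:
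\begin{equation}\label{eq:moment}
\left(P_{s,t}|\cdot-\xi(s)|\right)(x)\le|x-\xi(t)|+\sqrt{2d(t-s)} .
\end{equation}

\emph{Step 1: the amplitude of one streamline.} Let $F(s,t)=P_{s,t}G(\xi(t))$. Fix $s,T\ge1$, and put $t_k=s+(2^k-1)T$ and $F_k=F(t_k,t_{k+1})$. Use \eqref{eq:harnack} on $[t_k,t_{k+1}]$ with $y=\xi(t_{k+1})$, and then \eqref{eq:moment}. For $t\ge t_{k+1}$ this gives:
\[
G(x,t)\le P_{t_{k+1},t}G(x)\le F_k+C\,\frac{|x-\xi(t)|+\sqrt{t-t_{k+1}}}{2^kT}.
\]
Taking $t=t_{k+2}$ and $x=\xi(t)$ yields $F_{k+1}\le F_k+C(2^kT)^{-1/2}$. So $F_k\le F_0+C_1T^{-1/2}$ for all $k$. Define:
\[
g(\xi)=\inf_{s,T\ge1}\left(F(s,s+T)+C_1T^{-1/2}\right).
\]
If $k$ is large and $t\in[t_{k+1},t_{k+2}]$, then $t\le5\cdot2^kT$. Therefore, uniformly in $x$:
\begin{equation}\label{eq:cone}
G(x,t)\le g(\xi)+C|x-\xi(t)|/t+o(1).
\end{equation}
Fix $\gamma\in(0,1)$. By \eqref{eq:cone} and \eqref{eq:moment}, $P_{\gamma t,t}(G-g(\xi))_+\to0$ at $\xi(t)$. By the definition of $g$, we also have $F(\gamma t,t)\ge g(\xi)-o(1)$. So $P_{\gamma t,t}|G-g(\xi)|\to0$ at $\xi(t)$. Since $|V-\sqrt g|\le|G-g|^{1/2}$, it follows that:
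\begin{equation}\label{eq:streamlimit}
P_{\gamma t,t}G(\xi(t))\to g(\xi),\qquad P_{\gamma t,t}V(\xi(t))\to\sqrt{g(\xi)} .
\end{equation}

\emph{Step 2: all streamlines have the same amplitude.} Let $W_t$ be given by Proposition~\ref{prop:W} with $s=T=t/3$. Then $t|\nabla W_t|\le C$. By \eqref{eq:streamlimit}, along every streamline $W_t(\xi(t))\to g(\xi)$ and $t|\nabla W_t(\xi(t))|\to0$. Given streamlines $\xi_0,\xi_1$, let $\xi_\sigma$ start at $(1-\sigma)\xi_0(1)+\sigma\xi_1(1)$. By \eqref{eq:B}, $|\partial_\sigma\xi_\sigma(t)|\le t|\xi_1(1)-\xi_0(1)|$. Dominated convergence gives:
\[
|W_t(\xi_1(t))-W_t(\xi_0(t))|\le|\xi_1(1)-\xi_0(1)|\int_0^1t|\nabla W_t(\xi_\sigma(t))|\,d\sigma\to0 .
\]
So $g$ is a constant, which we call $v_\infty^2$. The definition of $g$ now gives (a).

\emph{Step 3: there is a bounded streamline.} This is clear if $M_0\equiv1$. Otherwise $M_0(z)=O(e^{-c|z|})$ for some $c>0$ depending on $M_0$. Write $B=(\bar z-x)/t$, where $\bar z(x,t)$ is the mean of the probability density proportional to $e^{x\cdot z/2t-|z|^2/4t}M_0(z)$. There is a $b$ such that $|\bar z|\le b$ whenever $t\ge1$ and $|x|\le ct$. Streamlines satisfy $(\xi/t)'=-\bar z/t^2$. Integrating backward, the streamline with $\xi(N)=0$ obeys $|\xi(t)|\le b$ for $\max(1,b/c)\le t\le N$. A subsequential limit as $N\to\infty$ is a bounded streamline.

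For this streamline \eqref{eq:cone} gives (b). Formula \eqref{eq:vinf} follows from (a), (b) and \eqref{eq:moment}.

For (c), normalize $\int M\,dx=1$. Since $\int|x|M\,dx=O(\sqrt t)$, part (b) gives $\int(G-v_\infty^2)_+M\,dx\to0$. By (a), for $s\ge1$:
\[
\int G(x,s)M(x,s)\,dx=\int P_{s,s+T}G(x)\,M(x,s+T)\,dx\ge v_\infty^2-C_0T^{-1/2}.
\]
Letting $T\to\infty$ shows that the left side is at least $v_\infty^2$. Hence $\int|G-v_\infty^2|M\,dx\to0$, which implies (c).
\end{proof}

Part (a) says that one large patch of low amplitude, anywhere and at any time, bounds the final amplitude of the whole population. By (b), the region where $V^2\le v_\infty^2+2\varepsilon$ eventually contains the ball of radius $\varepsilon t/C_0$.

For a Gaussian density $M_0=e^{-|x|^2/4t_0}$, as used in \cite{GMF}, the bound is explicit. Here $P_{0,t}G(x)$ is the value of $e^{\frac{tt_0}{t+t_0}\Delta}G(\bu_0)$ at $t_0x/(t+t_0)$. So (a) and \eqref{eq:mono} give:
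\begin{equation}\label{eq:gauss}
v_\infty^2\le\inf_{y\in\R^d}\left(e^{t_0\Delta}G(\bu_0)\right)(y).
\end{equation}

We will also need to compare finite populations with the infinite one. Say that $M_0$ is \emph{$R$-flat} at $x_0$ if there is an affine function $\lambda$ such that $M_0\le e^\lambda$ on $\R^d$ and $M_0\ge e^{\lambda-1/R}$ on $|x-x_0|\le R$.

\begin{lemma}\label{lem:usc}
Let $M_0^j$ be admissible and $j$-flat at $0$. Let $V(\bu_0^j)\le\bar v$ and $\bu_0^j\to\bu_0$ almost everywhere. Then $\limsup_jv_\infty(M_0^j,\bu_0^j)\le v_\infty(1,\bu_0)$.
\end{lemma}

\begin{proof}
Let $\lambda_j$ be the affine function for $M_0^j$, and let $\mu_j=\nabla\lambda_j$. The Galilean transformation
\[
\tilde\bU^j(x,t)=e^{-\lambda_j(x)+|\mu_j|^2t}\,\bU^j(x-2\mu_jt,t)
\]
preserves the heat equation. By homogeneity it also preserves \eqref{eq:U}. So $\tilde P^j_{t,2t}\tilde G^j(0)=P^j_{t,2t}G^j(-4\mu_jt)$. The data $\tilde\bU_0^j$ are uniformly bounded and converge to $\bu_0$ almost everywhere. By \eqref{eq:lip} and dominated convergence, $\tilde P^j_{t,2t}\tilde G^j(0)\to P_{t,2t}G(0)$, where the limit refers to the data $(1,\bu_0)$. Theorem~\ref{thm:limit}(a) gives $\limsup_jv_\infty(M_0^j,\bu_0^j)^2\le P_{t,2t}G(0)+C_0t^{-1/2}$. Let $t\to\infty$.
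\end{proof}

\section{Rock-Paper-Scissors with Weak Noise}\label{sec:noise}
We next show that low amplitude need not be present initially. It can be produced from arbitrarily small variations around any cycle.

\subsection{One Dimensional Patterns}
In this subsection $d=1$ and $M\equiv1$. All derivatives of $\bu$ are then bounded for $t\ge1$. The first lemma is the classical homogenization on a circle, together with the orbital stability of each cycle.

\begin{lemma}\label{lem:periodic}
For $\ell$-periodic data with $V(\bu_0)\le\bar v$, the spatial oscillation of $\bu(\cdot,t)$ tends to zero and $V\to v_\infty$ uniformly. On such data $v_\infty$ is continuous in the supremum norm. If $\bu_0$ is not constant, then $v_\infty<\sup V(\bu_0)$.
\end{lemma}

\begin{proof}
Constants here may depend on $\ell$. Let $\bar\bu(t)$ be the spatial mean and let $e(t)=\|\bu(\cdot,t)-\bar\bu(t)\|_\infty$. By \eqref{eq:entropy}, the mean of $V$ decreases, strictly while $\bu$ is not constant in $x$, and $\int_0^\infty\int_0^\ell|\bu_x|^2\,dx\,dt<\infty$. So $\liminf e(t)=0$.

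Let $\varphi_r$ be the aspatial flow. The coordinates of Section~\ref{sec:harnack} show that $\|D\varphi_r\|\le C(1+r)$ on $\{V\le\bar v\}$. The linearization about the solution $\varphi_r(\bar\bu(t))$ has solution operator $D\varphi_r\,e^{r\Delta}$. Since $\bu-\bar\bu$ has mean zero:
\[
\|\bu(\cdot,t+r)-\varphi_r(\bar\bu(t))\|_\infty\le C(1+r)e^{-4\pi^2r/\ell^2}e(t)+C_re(t)^2 .
\]
Choose $r$, and then $e_0$, so that the right side is at most $e(t)/4$ when $e(t)\le e_0$. In that case $e(t+r)\le e(t)/2$ and $|V(\bar\bu(t+r))-V(\bar\bu(t))|\le Ce(t)$. Iterating, and using \eqref{eq:lip} between the steps, we find that $e\to0$ and that $V$ converges uniformly to a constant. By \eqref{eq:vinf} this constant is $v_\infty$. Moreover, $|v_\infty-V(\bar\bu(t))|\le Ce(t)$ whenever $e(t)\le e_0$. Together with \eqref{eq:lip}, this proves continuity. The last claim follows from the strict decrease of the mean of $V$.
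\end{proof}

The second lemma says that two different cycles cannot stay in contact without forming holes in the amplitude, however close the two cycles are.

\begin{lemma}\label{lem:collision}
Let $\bu_0^\pm$ be periodic data with limiting amplitudes $0<v_-<v_+$. Let $\bu_0=\bu_0^-$ on $x<0$ and $\bu_0=\bu_0^+$ on $x\ge0$. Then $\limsup_{t\to\infty}\sup_xV\le v_+$, and $\inf_xV(x,t)<v_-/2$ for arbitrarily large $t$.
\end{lemma}

\begin{proof}
By \eqref{eq:lip}, $|\bu-\bu^\pm|\le Ce^{Ct-x^2/4t}$ for $\pm x\ge0$. Given $\varepsilon>0$, Lemma~\ref{lem:periodic} therefore gives a time $s$ at which $V\le v_++\varepsilon$ outside a bounded interval. The first claim follows from $V(\cdot,t)\le e^{(t-s)\Delta}V(\cdot,s)$.

Suppose that $V\ge v_-/2$ on $\R\times[s,\infty)$ for some $s$. Then $\theta(\bu)$ has a smooth real valued lift $\Theta$ there, and $|\Theta_x|$ is at most a constant times $|\bu_x|$. Choose $b$ so large that $\bu-\bu^\pm\to0$ uniformly on $|x\mp bt|\le1$. The oscillation of $\bu$ on these intervals tends to zero. By interpolation, $\bu_x$ and $\bu_{xx}$ tend to zero at $x=\pm bt$. Hence:
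\[
\frac d{dt}\bu(\pm bt,t)=f(\bu)+o(1),\qquad\frac d{dt}\Theta(\pm bt,t)\to\omega(v_\pm).
\]
Since $\omega(v_+)\ne\omega(v_-)$, the integral $\int_{-bt}^{bt}|\bu_x|\,dx$ grows at least linearly in $t$. By the Cauchy--Schwarz inequality, so does $\int_{-bt}^{bt}|\bu_x|^2\,dx$. Thus for some $c>0$ and all large $T$:
\[
\int_T^{2T}\int_{-2bT}^{2bT}|\bu_x|^2\,dx\,dt\ge cT^2 .
\]
But integrating \eqref{eq:entropy} against a spatial cutoff on the scale $T$ bounds this integral by $CT$. This is a contradiction.
\end{proof}

The third lemma says that a single hole lowers the limiting amplitude by a definite amount.

\begin{lemma}\label{lem:drop}
For each $\sigma>0$ there is $\delta=\delta(\A,\bar v,\sigma)>0$ with the following property. Suppose that at some time $s\ge1$ we have $V(\cdot,s)\le v\le\bar v$, and $V(x_0,s)\le v-\sigma$ at some point $x_0$. Then $v_\infty\le v-\delta$.
\end{lemma}

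\begin{proof}
Constants here may depend on $\sigma$. Take $x_0=0$, which is allowed because Theorem~\ref{thm:limit}(a) holds at every point. Let $Z=v^2-G$. From time $s$ on we have $Z\ge\sigma(v-V)\ge0$. The gradient bound in \eqref{eq:diss} gives $Z(x,s)\ge c$ for $|x|\le c$.

Apply Proposition~\ref{prop:W} with $t=s+T$, and put $X=v^2-W$. Then:
\[
X(0)\ge P_{s,t}Z(0)\ge cT^{-1/2},\qquad X\le Z(\cdot,t),\qquad|X'|\le\frac CTZ(\cdot,t)+\frac C{T^2}.
\]
It follows that:
\[
cT^{-1/2}\le X(0)\le\frac1T\int_0^TX\,dx+\int_0^T|X'|\,dx\le\frac CT\int_0^TZ(x,t)\,dx+\frac CT .
\]
The heat kernel at time $T^2$ is at least $c/T$ on $[0,T]$. So Theorem~\ref{thm:limit}(a) gives:
\[
v^2-v_\infty^2\ge P_{t,t+T^2}Z(0)-C_0T^{-1}\ge cT^{-1/2}-CT^{-1}.
\]
Fix $T$ so large that the right side is positive, and divide by $v+v_\infty\le2\bar v$.
\end{proof}

Fix a cell size $h>0$ and a connected set $K_0\subset\{V\le\bar v\}$ with more than one point. A \emph{pattern} is a function $\R\to K_0$ that is constant on each interval $[kh,(k+1)h)$.

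\begin{proposition}\label{prop:pattern}
The infimum of $v_\infty(1,\bw)$ over periodic patterns $\bw$ is zero.
\end{proposition}

\begin{proof}
The patterns of period $kh$ form the connected set $K_0^k$. By Lemma~\ref{lem:periodic}, their limiting amplitudes form an interval. Each of these intervals contains $V(K_0)$, so their union $\mathcal I$ is an interval. It is not a single point, by the last claim of Lemma~\ref{lem:periodic} applied to a pattern that alternates between two values.

Suppose that $v_*=\inf\mathcal I>0$. Let $\delta$ be given by Lemma~\ref{lem:drop} with $\sigma=v_*/2$. Choose periodic patterns with limiting amplitudes $v_*<v_-<v_+<v_*+\delta/2$, and join them into a pattern $\bu_0$ as in Lemma~\ref{lem:collision}. That lemma gives a time $s\ge1$ at which:
\[
v:=\max\Big\{v_+,\ \sup_xV(x,s)\Big\}<v_*+\delta,\qquad\inf_xV(x,s)<\frac{v_-}2\le v-\sigma .
\]
By Lemma~\ref{lem:drop}, $v_\infty(1,\bu_0)<v_*$. Now restrict $\bu_0$ to $[-jh,jh)$ and extend it periodically. By Lemma~\ref{lem:usc}, for large $j$ this periodic pattern has limiting amplitude below $v_*$. This is a contradiction.
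\end{proof}

\subsection{Destruction of the Cycles}
We return to arbitrary $d$ and admissible densities.

\begin{theorem}\label{thm:seed}
Consider zero-sum RPS. Let $K$ be a compact subset of the open simplex, and let $K_0\subset K$ be connected with more than one point. For all $h,\varepsilon>0$ there are a pattern $\bw$ with values in $K_0$ and a number $R$ with the following property. If $M_0$ is admissible and $R$-flat at some point $y$, if $\bu_0$ takes values in $K$, and if
\[
|\bu_0(y+x)-\bw(x_1)|\le1/R\qquad\text{for }|x|\le R,
\]
then $v_\infty(M_0,\bu_0)\le\varepsilon$.
\end{theorem}

\begin{proof}
Take $\bar v=\max_KV$. By Proposition~\ref{prop:pattern}, choose $\bw$ with $v_\infty(1,\bw)<\varepsilon$. By \eqref{eq:vinf}, this value is unchanged when $\bw$ is regarded as a function of $x_1$ on $\R^d$. The limiting amplitude is invariant under translation of the data, since it is common to all streamlines. If no $R$ worked, we could translate counterexamples for $R=1,2,\dots$ to $y=0$ and contradict Lemma~\ref{lem:usc}.
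\end{proof}

The set $K_0$ may be an arbitrarily short segment. So an arbitrarily weak, compactly supported perturbation of any cycle in the infinite population ends as close to equilibrium as we please. Random data contain such a perturbation somewhere.

\begin{corollary}\label{cor:random}
Consider zero-sum RPS. Let $\bu_0$ be constant on the cubes $h(k+[0,1)^d)$, $k\in\mathbb Z^d$, with independent and identically distributed values. Assume their support $K$ is a compact subset of the open simplex that contains a connected set with more than one point.
\begin{enumerate}
\item[(a)] If $M_0\equiv1$, then almost surely $\sup_{|x|\le r(t)}|\bu(x,t)-\bp|\to0$ for every $r(t)=o(t)$.
\item[(b)] If $M_0=e^{-|x|^q}$ with $1\le q<2$, then almost surely $\int|\bu-\bp|M\,dx\to0$. The same holds for a Gaussian $M_0$ provided $\bp\in K$.
\item[(c)] If $M_0(x)=m(x/N)$ for a fixed integrable log-concave density $m$, then $v_\infty\to0$ in probability as $N\to\infty$.
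\end{enumerate}
\end{corollary}

\begin{proof}
Fix $\varepsilon$, and take $\bw$ and $R$ from Theorem~\ref{thm:seed}. The condition on $\bu_0$ has the same positive probability at every $y\in h\mathbb Z^d$, and these events are independent for well separated $y$.

The density $1$ is $R$-flat everywhere. For $1\le q<2$, the density $e^{-|x|^q}$ is $R$-flat at all large $y$, because the Hessian of $|x|^q$ tends to zero. In both cases $v_\infty=0$ almost surely. For a Gaussian with $\bp\in K$, there are almost surely arbitrarily large balls on which $G(\bu_0)$ is arbitrarily small, so $v_\infty=0$ by \eqref{eq:gauss}. Theorem~\ref{thm:limit} now gives (a) and (b).

For (c), $\log m$ is Lipschitz on some ball. On the dilate of that ball, $\log M_0$ has Lipschitz constant $O(1/N)$. Taking supporting planes, $M_0$ is $R$-flat throughout the concentric ball of half the radius once $N$ is large. So the number of independent trials tends to infinity.
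\end{proof}

\section{General Zero-Sum Games}\label{sec:general}
With more than three strategies the aspatial dynamic need not be integrable, and the form $\alpha$ of Section~\ref{sec:harnack} is not available. We replace it by an approximate version near the equilibrium.

Suppose $\A$ has an equilibrium $\bp$ with support $S$ such that:
\begin{enumerate}
\item[(R1)] $(\A\bp)_i<0$ for $i\notin S$, and $\bp_S$ spans the kernel of the principal submatrix $\A_S$.
\end{enumerate}
Then $|S|=2m+1$ is odd. On the face $\Sigma_S$ spanned by $S$, the dynamic has the form \eqref{eq:ham}. The point $\bp$ is a nondegenerate minimum of $V$, with linear frequencies $\omega_1,\dots,\omega_m>0$. Suppose $k\cdot\omega\ne0$ for all $k\in\mathbb Z^m$ with $0<|k|_1\le4$. Birkhoff's theorem \cite[Appendix 7]{Ar89} then gives symplectic coordinates $w\in\R^{2m}$ near $\bp$, with actions $I_k=\frac12(w_{2k-1}^2+w_{2k}^2)$ and angles $\theta_k$, in which:
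\begin{equation}\label{eq:birkhoff}
V=\omega\cdot I+\tfrac12I^T\tau I+O(|w|^5),\qquad f=f_0+O(|w|^4),\qquad f_0=\sum_k\left(\omega_k+(\tau I)_k\right)\partial_{\theta_k}.
\end{equation}
We call $\A$ \emph{regular} if (R1) holds together with:
\begin{enumerate}
\item[(R2)] Either $m=0$, or the nonresonance condition holds and every principal minor of the symmetric matrix $\tau$ is nonzero.
\end{enumerate}
Every zero-sum RPS matrix is regular, because $\omega'(0)\ne0$. In Appendix~\ref{app:generic} we show that, for each $n$, Lebesgue almost every skew-symmetric matrix is regular.

\begin{lemma}\label{lem:form}
Let $\A$ be regular with $m\ge1$. There are $v_0>0$ and a smooth one-form $\alpha$ on $\Sigma_S\cap\{0<V<v_0\}$ such that $|dV-L_f\alpha|^2\le\kappa V$, in the Euclidean norm of $\Sigma_S$.
\end{lemma}

\begin{proof}
The forms $I_k\,d\theta_k$ are smooth, and $L_{f_0}(I_k\,d\theta_k)=I_k\,d(\tau I)_k$. At a point $w\ne0$ we have $dI_k=0$ whenever $I_k=0$. The submatrix of $\tau$ indexed by $\{k:I_k>0\}$ is invertible. So at this point $\omega\cdot dI$ is a linear combination of the forms $I_k\,d(\tau I)_k$, with coefficients that depend only on $I$.

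Given $\varepsilon>0$, a partition of unity on the simplex $\{\sum_kI_k=1\}$ therefore gives smooth functions $c_k(I)$ such that:
\[
\Big|\omega\cdot dI-\sum_kc_k(I)I_k\,d(\tau I)_k\Big|\le\varepsilon|w| .
\]
Extend the $c_k$ to be homogeneous of degree $-1$ in $I$. The inequality then holds for all $w\ne0$. Let $\alpha=\sum_kc_k(I)I_k\,d\theta_k$, so that the sum above is $L_{f_0}\alpha$. The coefficients of $\alpha$ are homogeneous of degree $-1$ in $w$, so $L_{f-f_0}\alpha=O(|w|^2)$. Also $dV=\omega\cdot dI+O(|w|^3)$. Hence $|dV-L_f\alpha|\le C\varepsilon|w|+C_\varepsilon|w|^2$. Since $|w|^2\le CV$, it suffices to take $\varepsilon$ small and then $v_0$ small.
\end{proof}

\begin{theorem}\label{thm:generic}
Let $\A$ be regular, as is almost every skew-symmetric matrix of any size, and let $d\ge1$. The initial populations for which
\[
\int_{\R^d}|\bU(x,t)-M(x,t)\bp|\,dx\to0\qquad(t\to\infty)
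\]
form a dense $G_\delta$ subset of $L^1(\R^d;\R_+^n)$.
\end{theorem}

\begin{proof}
Define:
\[
\cE(\bU)=\int M\left(1-e^{-V}\right)dx=\int\Big(M-\prod_{i\in S}(U_i/p_i)^{p_i}\Big)dx .
\]
This functional is continuous in $L^1$, and so is the flow, by \eqref{eq:lip}. Data with bounded $V$ are dense, as one sees by adding $\varepsilon M_0\bp$. For these data $\cE$ is nonincreasing in time by \eqref{eq:mono}, and by continuity the same holds for all data. The total mass is conserved, and $1-e^{-V}$ is continuous on $\Sigma$ and vanishes only at $\bp$. So the set in the theorem is the intersection of the open sets $\{\inf_t\cE(\bU(t))<1/k\}$. By Baire's theorem it suffices to show that each of them is dense.

Let $\Gamma_t$ be the heat kernel. Fix $\bU_0$ with mass $\nu>0$ and $V(\bu_0)\le\bar v$, and fix $\eta>0$. We add a thin background of equilibrium players of mass $\eta$, and solve \eqref{eq:U} with data $\bU_0+\eta\Gamma_{N^2}\bp$. We show that $\inf_t\cE\to0$ along a subsequence $N\to\infty$.

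\emph{Step 1: rescaling.} For this solution, put $\bu^N(x,t)=\bu(Nx,N^2t)$ and $V^N=V(\bu^N)$. The rescaled density is:
\[
M^N(x,t)=N^dM(Nx,N^2t)=\rho^N(x,t)+\eta\Gamma_{1+t}(x),
\]
where $\rho^N\to\nu\Gamma_t$ in $L^1$ and in $C^\infty_{\rm loc}$ for $t>0$. We have $\cH^N\bu^N=N^2f(\bu^N)$, where $\cH^N$ has drift $B^N=2\nabla\log M^N$. Convexity of $V$ at time zero and \eqref{eq:mono} give:
\begin{equation}\label{eq:initial}
M^NV^N\le\bar v\rho^N .
\end{equation}

The following norms are over compact subsets of $\R^d\times(0,\infty)$, and the constants do not depend on $N$. Integrate the rescaled form of \eqref{eq:entropy} against a cutoff. By (R1), this bounds $\|\nabla\bu^N_S\|_2$ and $N^2\|u_i^N\|_1$ for $i\notin S$. The inequality $\cH^N(u_i^N)^2\le CN^2u_i^N-2|\nabla u_i^N|^2$ then bounds the remaining gradients in $L^2$. Interior parabolic estimates in the original variables bound $N^{-1}\nabla\bu^N$ pointwise. Integrating the rescaled form of \eqref{eq:bochner} against a cutoff bounds the second derivatives. Altogether:
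\[
\|\nabla\bu^N\|_2\le C,\qquad\|\nabla\bu^N\|_\infty+\|\nabla^2\bu^N\|_2\le CN,\qquad\|u_i^N\|_1\le CN^{-2}\quad(i\notin S).
\]

By the equality in \eqref{eq:entropy}, $\cH^NV^N$ is bounded in $L^1_{\rm loc}$. The Aubin--Lions--Simon lemma \cite{Si87} gives a subsequence along which $V^N\to v$ in $L^2_{\rm loc}$ and almost everywhere. We may also assume that $\nabla V^N\rightharpoonup\nabla v$ and $|\nabla\bu_S^N|\rightharpoonup q$ weakly in $L^2_{\rm loc}$. Let $M^\infty=\nu\Gamma_t+\eta\Gamma_{1+t}$, with corresponding operator $\cH^\infty$. By weak lower semicontinuity:
\begin{equation}\label{eq:limitineq}
\cH^\infty v\le-\kappa q^2\quad\text{in distributions},\qquad|\nabla v|\le C_2q,
\end{equation}
where $C_2$ depends only on $\bp$ and $\bar v$. We claim that $v=0$. If $m=0$, this follows from $u_i^N\to0$ for $i\notin S$. So let $m\ge1$.

\emph{Step 2: the gradient of $v$ is small near equilibrium.} For any smooth one-form $\beta$ on $\Sigma$, the rescaled identity \eqref{eq:J} reads:
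\[
N^2(L_f\beta)(\nabla\bu^N)=\cH^NJ-(\nabla B^N)J-\cR,\qquad\|J\|_2\le C,\quad\|\cR\|_1\le CN .
\]
So $(L_f\beta)(\nabla\bu^N)\to0$ in distributions.

Next, a smooth form $\beta$ whose restriction to $\Sigma_S$ vanishes can be written as $\sum_{i\notin S}(u_i\beta_i+d(b_iu_i))$, with smooth forms $\beta_i$ and functions $b_i$. Since $u_i^N\to0$ in $L^2_{\rm loc}$, such a form satisfies $\beta(\nabla\bu^N)\to0$ in distributions.

Take $\alpha$ and $v_0$ from Lemma~\ref{lem:form}, and let $0\le\zeta\in C_c^\infty(0,v_0)$. Extend $\zeta(V)\alpha$ from $\Sigma_S$ to a smooth form $\tilde\alpha$ on $\Sigma$. Extend $\zeta(V)(dV-L_f\alpha)$ to a smooth form $E=\sum_{i\in S}E_i(\bu)\,du_i$. By Lemma~\ref{lem:form} we can do this so that:
\[
\Big(\sum_{i\in S}E_i^2\Big)^{1/2}\le\zeta(V)\sqrt{\kappa V}+C\sum_{i\notin S}u_i .
\]
The face $\Sigma_S$ is invariant and $V$ is conserved on it. So the restriction of $\zeta(V)dV-L_f\tilde\alpha-E$ to $\Sigma_S$ vanishes. Therefore $\zeta(V^N)\nabla V^N-E(\nabla\bu^N)\to0$ in distributions. Passing to the limit gives $\zeta(v)|\nabla v|\le\zeta(v)\sqrt{\kappa v}\,q$. Since $\nabla v=0$ almost everywhere on $\{v=0\}$, we obtain:
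\begin{equation}\label{eq:smallgrad}
|\nabla v|^2\le\kappa vq^2\qquad\text{almost everywhere on }\{v<v_0\}.
\end{equation}

\emph{Step 3: a logarithmic subsolution.} For $0<\sigma<1$, let $\Psi(v)=\log(v+\sigma)+\Lambda v$ with $\Lambda=C_2^2/(\kappa v_0^2)$. This function is increasing. Since $v$ is bounded and $\nabla v\in L^2_{\rm loc}$, mollification justifies the chain rule in \eqref{eq:limitineq}:
\[
\cH^\infty\Psi(v)\le-\kappa q^2\left(\frac1{v+\sigma}+\Lambda\right)+\frac{|\nabla v|^2}{(v+\sigma)^2}\le0 .
\]
The last inequality uses \eqref{eq:smallgrad} where $v<v_0$, and the choice of $\Lambda$ elsewhere. Thus $M^\infty\Psi(v)$ is a subsolution of the heat equation, bounded on $t\ge s$ for each $s>0$. By \eqref{eq:initial}, at almost every time $s$ it is at most:
\[
\nu\Gamma_s\Psi(\bar v)+\eta\Gamma_{1+s}\Psi\left(\bar v\nu\Gamma_s/M^\infty\right).
\]
Apply the comparison principle from time $s$ and let $s\to0$. Since $\Gamma_s(x)\to0$ for $x\ne0$, dominated convergence gives, almost everywhere:
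\[
M^\infty\log(v+\sigma)\le\nu\Gamma_t\left(\log(\bar v+1)+\Lambda\bar v\right)+\eta\Gamma_{1+t}\log\sigma .
\]
Letting $\sigma\to0$ forces $v=0$, which proves the claim.

By \eqref{eq:initial} it follows that $\int_1^2\int M^NV^N\,dx\,dt\to0$. Since $1-e^{-V}\le V$, we conclude that $\inf_t\cE\to0$ along the subsequence. As $\eta$ was arbitrary, the open sets are dense.
\end{proof}

\section{Conclusion}
In this paper we studied the spatial replicator of \cite{GMF} for zero-sum games on an unbounded habitat. For almost every such game, a Baire generic finite population converges to Nash equilibrium. For RPS with log-concave density and proportions bounded away from zero, we showed that a finite population selects a single orbit and that low amplitude spreads at linear speed. When $\log M_0$ is nearly affine on a large enough region, an arbitrarily weak pattern there makes the selected orbit as small as we please. The cause in each case is that frequency depends on amplitude.

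Several questions remain. Our proofs give no rate of convergence, and the patterns that trigger it may lie far away, where the population is sparse. For a Gaussian or compactly supported density of fixed size, we have not shown that weak noise gives $v_\infty=0$. We have shown only that $v_\infty$ becomes small as the population becomes wide. It is also open whether the weak noise theorem extends beyond three strategies.

\appendix
\section{The Period of Rock-Paper-Scissors Cycles}\label{app:period}
We show that the period $\Pi(v)=2\pi/\omega(v)$ has $\Pi'>0$ on $[0,\infty)$. The use of the Laplace transform follows Rothe's treatment of the Lotka--Volterra system \cite{Ro85}.

By \eqref{eq:ham}, $\Pi(v)$ is a constant multiple of the derivative of the area of $\{V\le v\}$ in the $z$ plane. Also $dz_1dz_2=du_1du_2/(u_1u_2u_3)$. In this appendix $\Gamma$ is Euler's function. Dirichlet's integral gives:
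\[
\int_0^\infty e^{-sv}\Pi(v)\,dv=c\int e^{-sV}dz=c\,\frac{\prod_i\Gamma(sp_i)}{\Gamma(s)\prod_ip_i^{sp_i}} .
\]
Binet's formula states that $\log\Gamma(s)=(s-\frac12)\log s-s+\frac12\log2\pi+\int_0^\infty e^{-sv}\varphi(v)\,dv$, where $\varphi(v)=\sum_{k\ge1}2/(v^2+4\pi^2k^2)$. Substituting, we obtain for some $c'>0$:
\[
\int_0^\infty e^{-sv}\Pi(v)\,dv=\frac{c'}s\exp\left(\int_0^\infty e^{-sv}\psi(v)\,dv\right),\qquad\psi(v)=\sum_i\frac1{p_i}\varphi\Big(\frac v{p_i}\Big)-\varphi(v).
\]
The function $\psi$ is bounded and continuous. It is positive on $[0,\infty)$, because:
\[
\frac1{p_i}\varphi\Big(\frac v{p_i}\Big)=\sum_{k\ge1}\frac{2p_i}{v^2+4\pi^2k^2p_i^2}>p_i\varphi(v).
\]
Expanding the exponential and inverting the transform gives $\Pi'=c'\sum_{k\ge1}\psi^{*k}/k!\ge c'\psi>0$.

\section{Almost Every Zero-Sum Game is Regular}\label{app:generic}
By Tucker's theorem \cite{Tu56}, every skew-symmetric $\A$ has an equilibrium with $\bp-\A\bp>0$ in every coordinate. Then $\A_S\bp_S=0$ and $(\A\bp)_i<0$ for $i\notin S$. For almost every $\A$, all principal submatrices of even order are invertible. In that case $|S|$ is odd and $\A_S$ has rank $|S|-1$, so (R1) holds.

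By Fubini's theorem it remains to treat $n=2m+1\ge3$ and the open set of matrices whose kernel is spanned by an interior $\bp$. This set is parameterized by the pairs $(\bp,\mathbf Q)$ in \eqref{eq:ham}. Let $\mathbf H_{\bp}$ be the Hessian of $V$ at $z=0$, and let $\mathbf J$ be rotation of the plane by a right angle. Every invertible skew-symmetric $\mathbf Q$ can be written as:
\[
\mathbf Q=\mathbf H_{\bp}^{-1/2}\,\mathbf O\,\mathrm{diag}(\omega_1\mathbf J,\dots,\omega_m\mathbf J)\,\mathbf O^T\,\mathbf H_{\bp}^{-1/2},\qquad\mathbf O\in O(2m),\quad\omega_k>0 .
\]
The substitution $z=\mathbf H_{\bp}^{-1/2}\mathbf O\,\mathrm{diag}(\sqrt{\omega_k}\,\mathbf I_2)\,w$ normalizes the symplectic form and the quadratic part of $V$. The entries of $\tau$ are polynomials in the resulting cubic and quartic Taylor coefficients, divided by resonance factors $k\cdot\omega$. So (R2) fails exactly on the zero set of a real analytic, semialgebraic function $\mathcal D(\bp,\omega,\mathbf O)$. It is the product of the principal minors of $\tau$ and a high power of all the resonance factors.

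The parameter space has two components, distinguished by $\det\mathbf O$. We show that $\mathcal D$ does not vanish identically on either. Fix a nonresonant $\omega$ and take $\mathbf O=\mathrm{diag}(\pm1,1,\dots,1)$ and $\bp=(\varepsilon,\dots,\varepsilon,1-2m\varepsilon)$. As $\varepsilon\to0$:
\[
V/\varepsilon\to\sum_{i\le2m}(e^{z_i}-1-z_i),\qquad\varepsilon\mathbf Q\to\mathrm{diag}(\pm\omega_1\mathbf J,\omega_2\mathbf J,\dots,\omega_m\mathbf J),
\]
and the first limit holds with all derivatives near $0$. Replacing $(V,\mathbf Q)$ by $(V/\varepsilon,\varepsilon\mathbf Q)$ only multiplies $\tau$ by a nonzero constant. The limit system consists of $m$ uncoupled Lotka--Volterra oscillators. At energy $v$, the $k$-th has period $\frac{2\pi}{\omega_k}(1+\frac v6+O(v^2))$ \cite{Ro85}. This also follows from the method of Appendix~\ref{app:period}, with $\psi=2\varphi$ and $\varphi(0)=\frac1{12}$. So the limiting $\tau$ is diagonal with nonzero entries, and $\mathcal D\ne0$ for small $\varepsilon$.

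Hence the zero set of $\mathcal D$ has empty interior. The parameterization is continuous and onto, so the set of matrices that violate (R2) also has empty interior. That set is semialgebraic by the Tarski--Seidenberg theorem, and therefore it has measure zero.

\end{document}
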